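# Resolving Envy by Adding Copies of One Good under Diminishing Returns: Tight Query Bounds, Exactly and up to One Copy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study envy elimination by adding goods (EEAG) with $K$ copies of a single item type whose value need not be additive. There are $n$ agents with integer valuations, one copy adds at most $V$ to any bundle, and $k=\lceil K/n\rceil$. For monotone submodular valuations, resolving envy exactly takes $\Theta(n^2\min\{k,V\})$ value queries. We also consider a one-copy relaxation: either find an extension within supply in which envy disappears once one added copy is removed from the envied bundle, or correctly report that no exact solution exists. This task takes
$$\Theta\Big(n^2\min\Big\{k,\sqrt{k\ln(1+V^2/k)}\Big\}\Big)$$
queries. For general monotone valuations and $V\ge2$, both tasks take $\Theta(n^2k)$ queries. All upper bounds are deterministic, and all lower bounds hold for randomized algorithms. Separately, for explicitly listed piecewise-linear valuations, the exact problem is NP-complete even when each agent's marginal value drops at most once, whereas the relaxation is solvable in polynomial time.

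## 1 Introduction

An allocation that is already in place can be unfair and yet impossible to undo. Bentert et al. [2025] proposed repairing it with goods from an additional pool, and called the problem *Envy Elimination by Adding Goods* (EEAG). Lin et al. [2026] located a tractable case with bounded supply. When the pool consists of copies of one good, the envy inequalities are difference constraints, and a shortest-path computation finds the least envy-resolving extension.

That algorithm allows arbitrary valuations for the initial bundles, but each agent must assign one fixed value to every added copy. Lin et al. point out that their formulation depends on this assumption. For vouchers, food parcels or hours of a service, the assumption is strong. The thousandth unit is usually worth less than the first, and its worth depends on the bundle it joins.

We therefore ask: *how much must one learn about the agents to resolve envy with a single good whose value is not additive?* With additive copies, $n^2+n$ numbers suffice, whatever the supply. Without additivity, one can hand out the copies one at a time and consult every agent after each step, at a cost of $n^2+nK$ value queries. Diminishing returns often allow such a process to be replaced by binary search, so one might hope for a cost logarithmic in $K$.

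We determine the cost up to a constant factor, for all values of the parameters. Suppose, for example, that $V\ge k$ and that $V$ is polynomial in $k$. Then diminishing returns alone do not improve on the copy-by-copy process, and neither does a tolerance of one copy alone. Together, they reduce the cost from $\Theta(n^2k)$ to $\Theta(n^2\sqrt{k\log k})$.

**Our contributions.** Throughout, values are integers, the marginal value of a copy is at most $V$, and $k=\lceil K/n\rceil$.

- For monotone submodular valuations, the query complexity is $\Theta(n^2\min\{k,V\})$ for exact envy elimination and $\Theta(n^2\min\{k,\sqrt{k\ln(1+V^2/k)}\})$ for the one-copy relaxation. The bounds hold for deterministic and for bounded-error randomized algorithms.
- For general monotone valuations, both tasks have query complexity $\Theta(n^2k)$, already when $V=2$.
- For explicitly listed piecewise-linear valuations, the one-copy relaxation is solvable in polynomial time. The exact problem is NP-complete, even for separable concave valuations with at most one breakpoint per agent.

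### 1.1 Related Work

**Repairing an allocation.** Bentert et al. [2025] and Lin et al. [2026] treat added goods additively. Halpern and Shah [2019] and Bredereck et al. [2026] repair allocations with money, which enters utilities linearly. Boehmer and Kreisel [2026] allocate identical, additively valued resources to agents with unequal initial utilities. We know of no earlier treatment of EEAG with non-additive copies or with value queries.

**Queries in fair division.** Oh et al. [2021] and Dupré la Tour and Igarashi [2026] study the number of value queries needed to find an allocation that is envy-free up to one good (EF1). They start from an empty allocation, where a solution always exists. For two monotone agents, logarithmically many queries suffice in that setting [Oh et al., 2021]. Our bounds show that repair can be exponentially more expensive, even with two agents and identical added goods.

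**Monotone constraints.** Raising a variable whenever it violates a monotone constraint is a standard method [Hochbaum and Naor, 1994; Bar-Yehuda and Rawitz, 2001]. It is also what the branching algorithm of Bentert et al. does when there is one type. Linear monotone two-variable integer systems are NP-complete [Lagarias, 1985], and polynomial when all coefficients are powers of a fixed integer [de Vlas, 2024]. Least fixed points of general monotone maps need linearly many queries even in one dimension [Etessami et al., 2020].

**Techniques we borrow.** Lemma 2 is an integer version of the probing method of Eisner and Severance [1976]. Lemma 3 is an integer version of the sandwich method analyzed by Rote [1992]. The probabilistic step of Lemma 6 is the familiar lower bound for a two-level AND–OR tree [Jayram et al., 2003]. We prove the versions we need. The new ingredients are the comparison of two concave functions at a shared precision (Lemma 4) and the instances that make the bounds match.

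**Organization.** Sect. 2 defines the model. Sect. 3 treats explicitly listed valuations. Sect. 4 gives the query algorithms, and Sect. 5 proves the matching lower bounds. Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Single-Type EEAG without Additivity

There are $n\ge2$ agents, and agent $j$ holds a fixed initial bundle $B_j$. The pool contains $K\ge1$ interchangeable copies of one good. Each agent $i$ has a monotone valuation $u_i$ with nonnegative integer values. For $0\le x\le K$, put
$$f_{ij}(x):=u_i(B_j\text{ together with }x\text{ copies}).$$
Write $\partial f(x):=f(x)-f(x-1)$ for a *marginal value*. All marginal values of copies lie in $\{0,\dots,V\}$, where $V\ge1$ is known. If $u_i$ is submodular, then every $f_{ij}$ is *concave*, meaning that $\partial f_{ij}$ is nonincreasing. The model of Lin et al. is the case $f_{ij}(x)=U_{ij}+v_ix$.

An *extension* is a vector $x\in\mathbb Z_{\ge0}^n$ with $\sum_i x_i\le K$. Agent $i$ *envies* agent $j$ at $x$ if $f_{ii}(x_i)<f_{ij}(x_j)$. The extension is *envy-resolving* if nobody envies. It is *almost resolving* if
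$$f_{ii}(x_i)\ge f_{ij}(\max\{x_j-1,0\})\qquad\text{for all }i\ne j.$$
This strengthens EF1, since only an added copy may be removed.

**Definition 1 (The two tasks).** The *exact task* is to output an envy-resolving extension, or to answer No if none exists. The *one-copy task* is to output an almost resolving extension or to answer No, where No is permitted only if there is no envy-resolving extension.

A *value query* returns $u_i(S)$ for an agent $i$ and an arbitrary set $S$ of goods. We count queries in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance. Put
$$k:=\lceil K/n\rceil,\qquad \Phi(k,V):=\min\Big\{k,\sqrt{k\ln(1+V^2/k)}\Big\}.$$
We always have $\Phi\le\min\{k,V\}$. If $V\le\sqrt k$, then $\Phi=\Theta(V)$. If $V\ge\sqrt k$, then $\Phi=\Theta(\min\{k,\sqrt{k\Lambda}\})$, where $\Lambda:=1+\log_2(V/\sqrt k)$. All implicit constants in this paper are absolute.

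**Lemma 1.** *Let $z$ be an envy-resolving extension and let $x\le z$ componentwise. If agent $i$ envies someone at $x$, then $x_i<z_i$.*

*Proof.* If $i$ envies $j$, then $f_{ii}(x_i)<f_{ij}(x_j)\le f_{ij}(z_j)\le f_{ii}(z_i)$. Since $f_{ii}$ is nondecreasing, $x_i<z_i$. ∎

### 2.2 Monotone Two-Variable Integer Systems

**Theorem 1** (Lagarias [1985]; see also Bordeaux et al. [2011, Theorem 1]). *Consider integer variables with bounds $0\le z_j\le R_j$, and inequalities $\alpha z_i-\beta z_j\ge\gamma$ with $i\ne j$, positive integers $\alpha,\beta$ and integers $\gamma$, all encoded in binary. Deciding feasibility is NP-complete.*

## 3 Explicitly Listed Valuations

In this section, each $f_{ij}$ is given as a list of linear pieces with integer breakpoints. All numbers are encoded in binary.

**Theorem 2.** *Deciding whether an envy-resolving extension exists is NP-complete. This holds even if $f_{ij}(x)=U_{ij}+f_i(x)$, where each $f_i$ is strictly increasing and concave and has at most one breakpoint.*

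*Proof.* An extension can be verified in polynomial time. For hardness, take a system as in Theorem 1. We normalize $f_d(0)=0$ for every agent $d$. Agent $d$ does not envy $d'$ exactly when
$$f_d(x_d)-f_d(x_{d'})\ge\Delta_{dd'}:=U_{dd'}-U_{dd}.$$
By taking $U_{dd}$ large, we can prescribe arbitrary integers $\Delta_{dd'}$ for $d'\ne d$. Every gap not specified below is $-f_d(K)$, which imposes no condition.

Create an anchor agent $0$, one agent per variable, and one *checker* per inequality and per upper bound. Let $S$ be the number of agents times $\max\{1,\max_jR_j\}$. Each checker $e$ has a label $(\alpha,\beta,\gamma,j)$. The checker of $\alpha z_i-\beta z_j\ge\gamma$ takes its label from that inequality. The checker of $z_j\le R_j$ has label $(1,\,S+1,\,-(S+1)R_j,\,j)$. Assign offsets $o_d$ and functions as follows.

| Agent | Offset | Marginal value |
|---|---|---|
| anchor | $0$ | $1$ |
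| variable agent | $S$ | $1$ |
| checker with $\alpha\le\beta$ | $2S$ | $\beta$ up to $2S$, then $\alpha$ |
| checker with $\alpha>\beta$ | $0$ | $\alpha$ up to $S$, then $\beta$ |

Set $K:=S+\sum_do_d$, and set $\Delta_{d0}:=f_d(o_d)$ for all $d\ne0$. These gaps force $y_d:=x_d-o_d\ge0$. The supply then gives $\sum_dy_d\le S$.

In this range, a checker $e$ with label $(\alpha,\beta,\gamma,j)$ satisfies
$$f_e(x_e)-f_e(x_j)=f_e(o_e)-f_e(S)+\alpha y_e-\beta y_j.$$
Setting $\Delta_{ej}:=f_e(o_e)-f_e(S)+\gamma$ therefore imposes $\alpha y_e-\beta y_j\ge\gamma$. If $e$ checks $\alpha z_i-\beta z_j\ge\gamma$, also set $\Delta_{ie}:=S-o_e$, which imposes $y_i\ge y_e$.

Suppose first that $z$ solves the system. Put $y_i=z_i$ for variable agents, $y_e=z_i$ for the checker of $\alpha z_i-\beta z_j\ge\gamma$, and $y_d=0$ for all other agents. Then $\sum_dy_d\le S$, and the extension is envy-resolving.

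Conversely, take an envy-resolving extension. Each inequality holds, since $\alpha y_i\ge\alpha y_e\ge\beta y_j+\gamma$. Each upper bound holds, since $y_j>R_j$ would force its checker to have $y_e\ge S+1$. ∎

**Theorem 3.** *For explicitly listed nondecreasing piecewise-linear functions $f_{ij}$, concave or not, the one-copy task is solvable in polynomial time.*

*Proof.* Interpolate the functions linearly on $[0,K]$, and list the envy inequalities as $e_1,\dots,e_r$. Call $i$ the *head* of $f_{ii}(x_i)\ge f_{ij}(x_j)$. If two real vectors satisfy an inequality, then so does their componentwise minimum: compare it with the vector that is smaller at the head.

We maintain an integer vector $\ell$, initially zero, that lies below every envy-resolving extension. If some $\ell_i>K$, answer No. Otherwise, let $t_i$ be the smallest breakpoint of any input function that is at least $\ell_i$, counting $K$ as a breakpoint. On the box $[\ell,t]$ all inequalities are linear, so linear programming distinguishes two cases.

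*Case 1: some real point of the box satisfies all inequalities.* Take such a point $y$ minimizing $\sum_iy_i$. For every envy-resolving extension $z$, the vector $\min(y,z)$ is another such point. Hence $y\le z$, and so $x:=\lceil y\rceil\le z$. If $\sum_ix_i>K$, answer No. Otherwise output $x$. It is almost resolving, because
$$f_{ii}(x_i)\ge f_{ii}(y_i)\ge f_{ij}(y_j)\ge f_{ij}(\max\{x_j-1,0\}).$$

*Case 2: there is no such point.* Let $h$ be least such that $e_1,\dots,e_h$ have no real solution in the box, and let $i$ be the head of $e_h$. Among the solutions of $e_1,\dots,e_{h-1}$ in the box, take $y$ with largest $y_i$.

Every envy-resolving $z$ has $z_i>y_i$. Otherwise, $\min(y,z)$ would lie in the box and satisfy $e_1,\dots,e_{h-1}$. It would also satisfy $e_h$, because it lies below $z$ and agrees with $z$ at the head. We may therefore set $\ell_i:=\lfloor y_i\rfloor+1$ and repeat.

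After this update, either $\ell_i$ has passed $t_i$, or $t$ is unchanged and $h$ strictly decreases. Each coordinate passes each breakpoint once, so the number of iterations is polynomial. ∎

**Remark.** Theorem 3 needs the complete list of pieces. The remaining sections determine what can be done when the valuations must be discovered by queries.

## 4 Query Algorithms

### 4.1 Warm-up: The Exact Task

**Lemma 2.** *A concave function on an integer interval that has at most $m\ge1$ distinct marginal values can be determined with $O(m)$ queries.*

*Proof.* Let the interval be $[a,b]$, and query its first two and last two points. This gives the lines $L_1$ and $L_2$ through the first and last unit segments. Both lie on or above $f$. If their slopes agree, then $f$ is linear. Otherwise they meet at a real point $z\in[a+1,b-1]$. Query $y=\lfloor z\rfloor$ and $y+1$.

The marginal value $\partial f(y+1)$ cannot be the slope of $L_1$, since then $f(y+1)=L_1(y+1)>L_2(y+1)$. If it is the slope of $L_2$, then $f=L_2$ on $[y,b]$. In that case $L_2(y)\le L_1(y)$ forces $y=z$, and concavity gives $f=\min\{L_1,L_2\}$.

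In the remaining case, we have found a marginal value strictly between the two slopes, and we recurse on $[a,y+1]$ and $[y,b]$. Different branching calls find different marginal values, so there are $O(m)$ calls. ∎

**Theorem 4.** *The exact task can be solved deterministically with $O(n^2k)$ queries for monotone valuations, and with $O(n^2\min\{k,V\})$ queries for monotone submodular valuations.*

*Proof.* Start at $x=0$. While some agent is envious, give her one copy, or answer No if the supply is exhausted. By Lemma 1, $x$ stays below every envy-resolving extension, so both outcomes are correct. The process uses $n^2$ initial queries and $n$ queries per copy, for a total of $O(n^2k)$.

For submodular valuations, we may instead learn each $f_{ij}$ with $O(V)$ queries by Lemma 2, and then run the process without further queries. ∎

### 4.2 Comparing Two Concave Functions

**Lemma 3.** *Let $f$ be concave on an integer interval of length $L\ge1$, and let $\delta$ be its first marginal value minus its last. For every $\eta>0$, one can find a function $\tilde f$ with $\tilde f\le f\le\tilde f+\eta$ using $O(1+\sqrt{L\delta/\eta})$ queries.*

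*Proof.* On a subinterval $[a,b]$, four queries give $f(a)$, $\partial f(b)$ and $\delta'=\partial f(a+1)-\partial f(b)$. The line $f(a)+(x-a)\partial f(b)$ lies below $f$ on $[a,b]$, with error at most $(b-a)\delta'$. Accept this line if $(b-a)\delta'\le\eta$. Otherwise, bisect the subinterval and recurse.

A subinterval that is bisected at depth $d$ has length at least $2$ and at most $\lceil L/2^d\rceil$, hence at most $2L/2^d$. The numbers $\delta'$ at one depth sum to at most $\delta$. Thus at most $\min\{2^d,\,2L\delta/(2^d\eta)\}$ subintervals are bisected at depth $d$. Summing over $d$ gives the bound. ∎

**Why separate approximations do not suffice.** It is tempting to learn each function to within a fraction of its own marginal value. However, agent $i$ may value a copy in her own bundle far more than a copy in the bundle of $j$. A small relative error in $f_{ii}$ can then outweigh many copies held by $j$. The next lemma learns *both* functions at the precision dictated by the envied bundle. This is affordable because a steep function crosses a given range of values in few steps.

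**Lemma 4.** *Let $p$ and $q$ be nondecreasing, concave, integer-valued functions with marginal values at most $V$. Let their domains $I$ and $J$ be integer intervals with at most $k$ points each. With $O(\Phi(k,V))$ queries, one can assign to every $(x,y)\in I\times J$ a true verdict of one of two kinds:*

- *Envy: $p(x)<q(y)$;*
- *Fine: $p(x)\ge q(\max\{y-1,\min J\})$.*

*Proof.* If $V\le\sqrt k$, learn both functions by Lemma 2. Otherwise, let $\Lambda=1+\log_2(V/\sqrt k)$. If $\Lambda\ge k$, query every point. It remains to achieve $O(\sqrt{k\Lambda})$ queries when $1\le\Lambda<k$.

A positive marginal value has *class* $\tau$ if $\tau$ is a power of two and the value lies in $[\tau,2\tau)$. The value zero has class $0$. There are $O(\Lambda+\log k)$ classes, and at most $\Lambda$ of them are at least $\sqrt k$.

*Step 1: bands and cells.* For a positive class $\tau$, let $J_\tau$ be the set of $y\in J\setminus\{\min J\}$ for which $\partial q(y)$ has class $\tau$. This set is an interval. If $J_\tau=\{a+1,\dots,b\}$ is nonempty, its *band* is the range of values $[q(a),q(b))$. The height of this band is less than $2\tau|J_\tau|$. The bands partition $[q(\min J),q(\max J))$.

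Cut $I\setminus\{\min I\}$ into maximal intervals, called *cells*, on which two things are constant: the class of $\partial p(x)$, and the position of $p(x)$, which is in a particular band, below all bands or above them. There are $O(\Lambda+\log k)$ cells. Query $p(\min I)$ separately.

The bands and cells are determined by $O(\Lambda+\log k)$ monotone predicates. These have the form $\partial q(y)<\tau$, $\partial p(x)<\tau$, or $p(x)\ge\lambda$, where $\lambda$ is $q(\min J)$ or the upper end of a band. Evaluate the functions and their marginal values on a grid of spacing $\lceil k/\Lambda\rceil$. Then locate each threshold, in the order listed, by binary search within one gap of the grid. The cost is
$$O\big((\Lambda+\log k)\log(2k/\Lambda)\big)=O(\sqrt{k\Lambda}).$$

*Step 2: small marginal values.* For each of $p$ and $q$, the points of class below $\sqrt k$ form a final segment of the domain. All marginal values there are below $2\sqrt k$. Learn both segments exactly by Lemma 2, using $O(\sqrt k)$ queries.

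*Step 3: the rest of $q$.* For each class $\tau\ge\sqrt k$, apply Lemma 3 to $q$ on $J_\tau$ with $\eta=\tau/2$. Here $\delta<\tau$, so the cost is $O(1+\sqrt{|J_\tau|})$. (A one-point interval is simply queried.) There are at most $\Lambda$ such classes, and $\sum_\tau|J_\tau|\le k$. By Cauchy–Schwarz, the total cost is $O(\sqrt{k\Lambda})$.

*Step 4: the rest of $p$.* Consider a cell $C=[a,b]$ whose marginal values have class $\sigma_C\ge\sqrt k$ and whose values lie in the band of some class $\tau_C$. If $a=b$, query it. Otherwise, apply Lemma 3 to $p$ on $C$ with $\eta=\tau_C/2$. Put
$$H_C:=p(b)-p(a),\qquad \delta_C:=\partial p(a+1)-\partial p(b).$$
Since $b-a\le H_C/\sigma_C$, the cost is
$$O\left(1+\sqrt{\frac{H_C}{\tau_C}\cdot\frac{\delta_C}{\sigma_C}}\right).$$
Cells in the same band cover disjoint ranges of values, so $\sum_C H_C/\tau_C\le\sum_\tau2|J_\tau|\le2k$. The numbers $\delta_C$ of the cells of class $\sigma$ sum to less than $\sigma$, so $\sum_C\delta_C/\sigma_C\le\Lambda$. By Cauchy–Schwarz, this step also costs $O(\sqrt{k\Lambda})$.

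*Step 5: verdicts.* Fix $(x,y)$. If $y=\min J$ or $\partial q(y)=0$, then $q(y)$ equals $q(\min J)$ or $q(\max J)$. Step 1 then tells us whether $p(x)<q(y)$, and we answer Envy or Fine accordingly.

Otherwise, $y\in J_\tau$ for some $\tau>0$. If $p(x)$ is below the band of $\tau$, answer Envy. If it is above that band, answer Fine. If it is inside, Steps 1–4 provide numbers $\tilde p,\tilde q$ with
$$\tilde p\le p(x)\le\tilde p+\tau/2,\qquad\tilde q\le q(y)\le\tilde q+\tau/2.$$
If $\tilde p+\tau/2<\tilde q$, then Envy is true. Otherwise
$$p(x)\ge\tilde q-\tau/2\ge q(y)-\tau\ge q(y-1),$$
and Fine is true. ∎

### 4.3 The One-Copy Algorithm

Partition $\{0,\dots,K\}$ into consecutive *blocks* of $k$ points, where the last block may be shorter.

> **Algorithm 1: One-copy repair with value queries**
>
> 1. Set $x\gets0$.
> 2. For each ordered pair $i\ne j$, let $I$ and $J$ be the blocks containing $x_i$ and $x_j$. Unless this has already been done for $(i,j,I,J)$, apply Lemma 4 to $f_{ii}$ on $I$ and $f_{ij}$ on $J$.
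> 3. If every pair has verdict Fine at $(x_i,x_j)$, return $x$.
> 4. If $\sum_ix_i=K$, return No.
> 5. Choose a pair $(i,j)$ with verdict Envy, increase $x_i$ by one, and go to line 2.

**Theorem 5.** *For monotone submodular valuations, Algorithm 1 solves the one-copy task with $O(n^2\Phi(k,V))$ queries. Its output, when it is an extension, lies componentwise below every envy-resolving extension.*

*Proof.* Every verdict Envy is true. By Lemma 1, $x$ stays below every envy-resolving extension, and the answer No in line 4 is correct. An extension returned in line 3 is almost resolving by the definition of Fine.

Suppose that $x_i$ visits $b_i$ blocks. Then $b_i\le1+x_i/k$ at termination, so $\sum_ib_i\le n+K/k\le2n$. Both coordinates of $(x_i,x_j)$ only increase, so this pair visits at most $b_i+b_j$ pairs of blocks. Lemma 4 is therefore applied at most $\sum_{i\ne j}(b_i+b_j)\le4n^2$ times. ∎

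**Scope of the argument.** The algorithms use only monotonicity and concavity of the functions $f_{ij}$. Theorems 4 and 5 bound queries. Their running time is polynomial in $n$, $K$ and the bit length of the values, and we do not claim that it is sublinear in $K$.

## 5 Lower Bounds and the Query Complexity

A query may concern any set of goods, including a union of several initial bundles. We first show that such queries can be made useless.

**Lemma 5.** *Let $f_{ij}:\{0,\dots,K\}\to\{0,\dots,M\}$ be nondecreasing functions with marginal values at most $V$. Up to a common additive constant, they arise from monotone valuations for which every query returns either one value of one $f_{ij}$ or a number independent of these functions. If all $f_{ij}$ are concave, the valuations are submodular.*

*Proof.* Let each $B_j$ be a single good $\pi_j$, and put $C:=M+VK$. For a set $T$ of initial goods, define
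$$u_i(T\text{ with }x\text{ copies}):=\begin{cases}Vx&\text{if }T=\emptyset,\\ C+f_{ij}(x)&\text{if }T=\{\pi_j\},\\ C+M&\text{if }|T|\ge2.\end{cases}$$
In these three cases, a further copy adds $V$, $\partial f_{ij}(x+1)$ and $0$, respectively. A further initial good $\pi_{j'}$ adds
$$C+f_{ij'}(x)-Vx\ge M,\qquad M-f_{ij}(x)\in[0,M],\qquad\text{and}\qquad0,$$
respectively. All these amounts are nonnegative. When the functions are concave, the amounts are nonincreasing in both $T$ and $x$, which is submodularity. ∎

Using one bound $M$ for a whole family of instances, we may thus assume that only the functions $f_{ij}$ are queried.

Put $k_0:=\lfloor K/n\rfloor\ge k-1$. Let $m$ and $h$ be positive integers with $2mh\le k_0$. For $t\in[m]$, define a center and a *window* by
$$z_t:=(2t-1)h,\qquad W_t:=\{x\in\mathbb Z:|x-z_t|<h\}.$$
Two consecutive integers meet at most one window.

Let $\varphi,\psi:\mathbb Z_{\ge0}\to\mathbb Z_{\ge0}$ agree outside the windows, with $\varphi$ strictly increasing. For $D\subseteq[m]$, let $\varphi_D$ equal $\psi$ on the windows $W_t$ with $t\in D$, and equal $\varphi$ elsewhere. We think of $\varphi_D$ as $\varphi$ with dents in these windows.

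**Lemma 6.** *Suppose that every $\varphi_D$ is nondecreasing with marginal values at most $V$. Then the following bounds hold for randomized algorithms and monotone valuations.*

*(a) If $h\ge3$ and $\psi(z_t)\le\varphi(z_t-3)$ for all $t$, the one-copy task needs at least $n^2m/60$ queries.*

*(b) If $\psi(z_t)\le\varphi(z_t)-1$ for all $t$, the exact task needs at least $n^2m/60$ queries.*

*If every $\varphi_D$ is concave, both bounds hold for monotone submodular valuations.*

*Proof.* Split the agents into groups $\mathcal L$ and $\mathcal R$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Put $N:=|\mathcal L||\mathcal R|\ge n^2/5$. Each window carries at most one *mark*, which is a pair in $\mathcal L\times\mathcal R$. Let $D(a,b)$ be the set of windows whose mark is absent or differs from $(a,b)$. For $(a,b)\in\mathcal L\times\mathcal R$, define
$$f_{ab}(x):=\varphi_{D(a,b)}(x+3)\ \text{ in part (a)},\qquad f_{ab}(x):=\varphi_{D(a,b)}(x)+1\ \text{ in part (b)}.$$
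Every other $f_{ij}$, including every $f_{ii}$, equals $\varphi$.

*If some window $W_t$ has no mark, an envy-resolving extension exists.* Give every agent $z_t-3$ copies in part (a), or $z_t$ copies in part (b). This respects the supply, since $z_t\le k_0$. Every $f_{ab}$ is dented at $W_t$, so the hypothesis on $\psi(z_t)$ excludes envy from $\mathcal L$ to $\mathcal R$. All other comparisons are ties.

*If every window has a mark, the only correct answer is No.* In part (a), suppose that $x$ is almost resolving. Since $\varphi$ is strictly increasing, $x_i\ge x_j-1$ for all $(i,j)\notin\mathcal L\times\mathcal R$. Hence the points $\max\{x_b-1,0\}+3$, for $b\in\mathcal R$, differ by at most one and meet at most one window. Let $(a,b)$ be the mark of that window, or any pair in $\mathcal L\times\mathcal R$ if they meet none. The function $f_{ab}$ is not dented at the relevant point, so
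$$\varphi(x_a)\ge\varphi(\max\{x_b-1,0\}+3).$$
This gives $x_a\ge x_b+2$, contradicting $x_b\ge x_a-1$.

In part (b), an envy-resolving $x$ gives all agents of $\mathcal R$ the same number $y$ of copies, and it has $x_a\le y$ for all $a\in\mathcal L$. Take the mark $(a,b)$ of the window containing $y$, or any pair if there is no such window. Then $\varphi(x_a)\ge\varphi(y)+1$, a contradiction.

*The two cases are hard to distinguish.* Draw the $m$ marks independently and uniformly to obtain a negative instance. Obtain a positive instance from it by erasing the mark of a uniformly random window.

A query depends on the marks only through one *test*, of the form "is $(a,b)$ the mark of $W_t$?", or not at all. Fix a deterministic algorithm making at most $Q$ queries. Let $F$ be the set of windows in which it makes a successful test on the negative instance.

Consider a new test in a window whose mark is still unknown and where fewer than $N/2$ pairs have been tested. Conditioned on all earlier tests, it succeeds with probability at most $2/N$. Moreover, at most $2Q/N$ windows receive $N/2$ or more tests. Hence $\mathbb E|F|\le4Q/N$.

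If the erased window is not in $F$, the algorithm receives identical answers on the two instances. Its probabilities of answering No under the two distributions therefore differ by at most $4Q/(Nm)$. Averaging over random bits extends this bound to randomized algorithms. A correct algorithm needs a difference of at least $1/3$, so $Q\ge Nm/12\ge n^2m/60$. ∎

**Theorem 6.** *For all $n\ge2$, $K\ge1$ and $V\ge1$, every randomized algorithm needs:*

1. *$\Omega(n^2\min\{k,V\})$ queries for the exact task with monotone submodular valuations;*
2. *$\Omega(n^2\Phi(k,V))$ queries for the one-copy task with monotone submodular valuations;*
3. *$\Omega(n^2k)$ queries for either task with monotone valuations, provided that $V\ge2$.*

*Proof.* Both tasks always need $\Omega(n^2)$ queries. Indeed, if all $f_{ij}$ are identically zero, then $x=0$ is envy-resolving. If one of them, with $i\ne j$, is changed to the constant $1$, then no extension is almost resolving. Detecting a uniformly random such change takes $\Omega(n^2)$ queries. We may therefore assume that $k_0\ge24$, and in parts 1 and 2 also that $V\ge4$.

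For parts 1 and 2, choose positive integers $\sigma_0>\sigma_1>\dots>\sigma_m$ of equal parity with $\sigma_0\le V$. Let $\varphi(0)=0$. Let $\varphi$ start with slope $\sigma_0$ and change its slope from $\sigma_{t-1}$ to $\sigma_t$ at $z_t$. On $W_t$, let $\psi$ be the chord of $\varphi$ between $z_t-h$ and $z_t+h$. This chord has the integer slope $(\sigma_{t-1}+\sigma_t)/2$. Thus every $\varphi_D$ is integer-valued, increasing and concave, with marginal values at most $V$. The depth of the dent is
$$\varphi(z_t)-\psi(z_t)=\frac h2\,(\sigma_{t-1}-\sigma_t).\tag{1}$$

*Part 1.* Take $h=1$, $m=\lfloor(\min\{k_0,V\}-1)/2\rfloor$ and $\sigma_t=2(m-t)+1$. By (1), every dent has depth $1$, so Lemma 6(b) applies.

*Part 2.* Put $\kappa:=k_0/24\ge1$. Suppose that $w$ and $E$ are positive integers with
$$2^{E+1}w\le V\qquad\text{and}\qquad w^2E\le\kappa.\tag{2}$$
Set $m:=wE$ and $h:=12w$, so that $2mh\le k_0$. As slopes, take the following $m+1$ even numbers in decreasing order:
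$$2^{E+1}w\qquad\text{and}\qquad2^{e+1}(w+r)\quad(0\le e<E,\ 0\le r<w).$$
If $\sigma_t=2^{e+1}(w+r)$, then $\sigma_{t-1}=\sigma_t+2^{e+1}\le2^{e+1}\cdot2w$. Hence $\sigma_{t-1}-\sigma_t\ge\sigma_{t-1}/(2w)$. By (1), the dent has depth at least
$$3\sigma_{t-1}=\varphi(z_t)-\varphi(z_t-3).$$
Lemma 6(a) now gives the lower bound $n^2wE/60$. It remains to choose $w$ and $E$.

If $V\le4\sqrt\kappa$, take $E=1$ and $w=\lfloor V/4\rfloor$. Then (2) holds, and $wE\ge V/8\ge\Phi/8$.

If $V>4\sqrt\kappa$, put $\rho:=V/(2\sqrt\kappa)>2$ and take
$$E=\lfloor\min\{\kappa,\log_2\rho\}\rfloor,\qquad w=\lfloor\sqrt{\kappa/E}\rfloor.$$
Both are positive, $w^2E\le\kappa$, and $2^{E+1}w\le2\rho\sqrt\kappa=V$. Furthermore,
$$wE\ge\tfrac12\sqrt{\kappa E}=\Omega\Big(\min\Big\{\kappa,\sqrt{\kappa\log_2\rho}\Big\}\Big).$$
Since $\kappa=\Theta(k)$ and $\ln(1+V^2/k)\le\ln(1+\rho^2)=O(\log\rho)$, this is $\Omega(\Phi)$.

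*Part 3.* Take $\varphi(x)=x$, $h=3$ and $m=\lfloor k_0/6\rfloor$. Let $\psi$ have slope $0$ on $[z_t-3,z_t]$ and slope $2$ on $[z_t,z_t+3]$. All marginal values of every $\varphi_D$ lie in $\{0,1,2\}$, and $\psi(z_t)=\varphi(z_t-3)$. Lemma 6(a) gives the bound for the one-copy task. Any algorithm for the exact task also solves the one-copy task, so the bound holds for both. ∎

**Why the square root appears.** A dent of any positive depth can hide an exact solution. To matter in the one-copy task, a dent must be worth a few copies. In a window of width $h$, concavity then forces the marginal value to fall by a fraction of order $1/h$. Fitting $m$ windows into $k$ copies thus requires the marginal value to fall by a factor $\exp(\Omega(m^2/k))$. The available factor is at most $V$, so $m=O(\sqrt{k\log V})$. Integrality of the marginal values accounts for the finer expression in $\Phi$.

Theorems 4, 5 and 6 together give the main result.

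**Corollary 7.** *For single-type EEAG with $n\ge2$ agents, supply $K\ge1$, integer valuations and marginal values of copies at most $V$, the deterministic and bounded-error randomized value-query complexities are as follows, where $k=\lceil K/n\rceil$.*

| Valuations | Exact task | One-copy task |
|---|---|---|
| monotone, $V\ge2$ | $\Theta(n^2k)$ | $\Theta(n^2k)$ |
| monotone submodular, $V\ge1$ | $\Theta(n^2\min\{k,V\})$ | $\Theta\big(n^2\min\{k,\sqrt{k\ln(1+V^2/k)}\}\big)$ |

**Remark.** The lower bounds include the case $n=2$. Thus, when $V$ is at least $K$, even two submodular agents require $\Omega(K)$ queries for exact repair and $\Omega(\sqrt{K\log K})$ queries for repair up to one copy.

## 6 Conclusion

We determined the value-query complexity of single-type EEAG for monotone and for monotone submodular valuations, both exactly and up to one added copy. When marginal values have a large but polynomial range, diminishing returns and a one-copy tolerance together give a nearly quadratic saving in the supply per agent. Neither gives a saving alone. For explicitly listed piecewise-linear valuations, the same tolerance turns an NP-complete problem into a polynomial-time one.

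Our query lower bounds use valuations in which the worth of a copy depends on the bundle it joins. The query complexity for separable valuations $U_{ij}+f_i(x)$, where only $n$ functions are unknown, remains open. It would also be interesting to attain the optimal query bound with a running time nearly linear in the number of queries.
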